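\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\sc\Large The Oracle Property of Penalized Quasi-Likelihood in Singular Time Series Models with Parameters on the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Nielsen and Rahbek (2023) prove the oracle property for a local maximizer of a penalized quasi-likelihood with non-negativity constraints, assuming non-singular information. We treat the global maximizer, and assume neither non-singular information nor identification. Under mild conditions, the oracle property holds for all tuning sequences with $\lambda\to0$ and $\sqrt n\lambda\to\infty$ if and only if the likelihood ratio of the full model against the sparsest one is bounded in probability. We prove that this is automatic in correctly specified analytic models with short memory, and that it can fail in infinitely differentiable ones. Misspecification can raise the threshold for $\lambda$ to $n^{-e}$ with $e\in[1/4,1/2)$ rational, and we determine $e$. For GARCH-X models with superfluous lags and collinear covariates, the selected model is shown to be regular, which gives Gaussian limits also for returns with infinite variance.
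\end{abstract}

\section{Introduction}

This paper concerns joint estimation and model selection by penalized quasi-likelihood when some parameters must be non-negative and the fitted model may be \emph{singular}. By this we mean that its parameters are not identified, or that its information matrix has reduced rank. The point of departure is Nielsen and Rahbek (2023, Theorem 2 and Corollary 1), who carry the theory of Fan and Li (2001) over to time series with parameters on the boundary. For the SCAD and hard threshold penalties, with $\lambda\to0$ and $\sqrt n\lambda\to\infty$, they show that some local maximizer behaves as if the zero entries were known. Their proof requires positive definite information in the full model. But one penalizes because the full model is too large, and models that are too large are often singular. A GARCH(2,2) model fitted to GARCH(1,1) data is a leading case.

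We remove this requirement. Let $D_n$ be the log-likelihood ratio of the full model against the sparsest model containing a (pseudo-) true value. Theorem \ref{thm1} shows that, for small $\lambda$, the global penalized estimator \emph{equals} the oracle estimator when $n\lambda^2$ is large relative to $D_n$, and differs from it when $n\lambda^2$ is small relative to $D_n$. Not even the sparsest model needs to be unique, identified or regular.

We then find the order of $D_n$. In correctly specified analytic models with short memory, $D_n=O_p(1)$, so the usual conditions on $\lambda$ suffice whatever the singularity (Theorem \ref{thm2}). Under misspecification $n^{1/4}\lambda\to\infty$ always suffices, and Theorem \ref{thm3} gives the exact threshold when it exceeds $n^{-1/2}$. Theorem \ref{thm4} treats GARCH-X models of arbitrary orders without identification or mixing conditions. The choice of $\lambda$ by information criteria, which Nielsen and Rahbek (2023) study by simulation, is justified along the way.

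The closest earlier work is Yoshida and Yoshida (2023), who use the Bridge and adaptive LASSO penalties to single out a parsimonious value in non-identified models. They assume a quadratic upper bound on the likelihood, which implies $D_n=O_p(1)$. They also assume an identified and non-degenerate reduced model and a unique minimizer of the penalty (their conditions [H1]--[H3]), and they announce simpler conditions based on resolution of singularities. Their penalties do not include the SCAD. For the penalties considered here, Theorem \ref{thm1} replaces all three hypotheses by a necessary and sufficient condition, and it also covers diverging likelihood ratios. Other oracle results are in Jin and Lee (2018) for a particular form of singular information, and in Wong, Goldberg and Fine (2016) and Yoshida and Yoshida (2022) for identified boundary problems. High-dimensional results, see e.g. Fan and Lv (2011) and Zhang and Zhang (2012), use eigenvalue conditions on sparse submodels. Selection in identified volatility models is studied by Bardet, Kamila and Kengne (2020) and Zambom and Saunders (2026), and order selection in non-identified regressions by Mendes (2026).

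Likelihood ratios in singular models are analyzed by e.g. Andrews (2001), Gassiat (2002), Liu and Shao (2003) and Ekvall, H\"ossjer, Bottai and Albin (2026). The insight that analyticity controls them is due to Watanabe (2009), who obtains bounded likelihood ratios for independent data by resolution of singularities. Our argument uses only that ideals of analytic germs are closed, and it needs only variance bounds on the data. All results below are for fixed dimension and a fixed data generating process; on the lack of uniformity of oracle properties, see Leeb and P\"otscher (2008).

Section \ref{sec:setting} defines the estimator, Section \ref{sec:theory} gives the general theory, and Section \ref{sec:appl} contains the GARCH-X results and examples. Proofs are collected in Appendix \ref{app}.

\section{Setting\label{sec:setting}}

Let the (quasi-) log-likelihood $L_n(\theta)$ be continuous in $\theta=(\gamma',\beta')'$ on a compact set $\Theta\subset\mathbb R^{d_\gamma}\times[0,\infty)^{d_\beta}$, and put $d=d_\gamma+d_\beta$. A penalized estimator $\hat\theta=\hat\theta_\lambda$ is any global maximizer over $\Theta$ of
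\begin{equation}
Q_n(\theta)=L_n(\theta)-n\lambda^2\sum\nolimits_{j=1}^{d_\beta}w_j\,\pi(\beta_j/\lambda).
\end{equation}
The weights $w_j>0$ are fixed, and $\pi$ is continuous with
\begin{equation}
\pi(0)=0\quad\text{and}\quad\min(u,1)\le\pi(u)\le1\quad\text{for }u\ge0. \label{eq:pen}
\end{equation}
The hard threshold penalty has $\pi(u)=1-\max(1-u,0)^2$ and $w_j=1$. The SCAD penalty with constant $a$ and tuning parameter $\lambda/a$ is concave and constant on $[\lambda,\infty)$, so it satisfies (\ref{eq:pen}) with $w_j=(a+1)/(2a^2)$.

In place of a single true value there is a non-empty compact set $\Theta_0\subset\Theta$ of (pseudo-) true values. Define the support $S(\theta)=\{j:\beta_j>0\}$ and the cost $c(\theta)=\sum_{j\in S(\theta)}w_j$, and let $c_*=\min_{\Theta_0}c$. The sparsest true values and the oracle model are the compact sets
\begin{align*}
\Theta_*&=\{\theta\in\Theta_0:c(\theta)=c_*\},\\
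\Theta^o&=\{\theta\in\Theta:S(\theta)\subset S(\theta_*)\text{ for some }\theta_*\in\Theta_*\}.
\end{align*}
An \emph{oracle estimator} is a maximizer of $L_n$ over $\Theta^o$. We say that the \emph{oracle property} holds if, with probability tending to one,
\begin{equation}
\arg\max_{\Theta}Q_n=\arg\max_{\Theta^o}L_n \label{eq:oracle}
\end{equation}
as sets. When $\Theta_0$ is a point, this says that $\hat\theta$ is the non-penalized estimator with the correct zeros imposed. The central quantity is
\begin{equation}
D_n=\max_\Theta L_n-\max_{\Theta^o}L_n\ge0.
\end{equation}
Throughout, $C$ denotes a finite constant that may change between appearances.

\begin{example}\label{ex:garch}
The GARCH-X model with non-negative covariates $y_t$ is
\begin{equation}
x_t=h_t^{1/2}z_t,\quad h_t=\theta_0'v_t,\quad v_t=(1,x_{t-1}^2,...,x_{t-p}^2,y_t',h_{t-1},...,h_{t-q})'.
\end{equation}
Here $\theta=(\omega,\alpha',\xi',b')'$, and all entries except $\gamma=\omega$ are penalized. The set $\Theta$ is given by $0<\omega_L\le\omega\le\omega_U$, $\alpha_i,\xi_i\in[0,\beta_U]$, $b_j\ge0$ and $\sum_jb_j\le b_U<1$. The Gaussian quasi-likelihood is
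\begin{equation*}
L_n(\theta)=-\frac12\sum\nolimits_{t=1}^n\left[\log h_t(\theta)+x_t^2/h_t(\theta)\right],
\end{equation*}
where $h_t(\theta)=\omega+\sum_i\alpha_ix_{t-i}^2+\xi'y_t+\sum_jb_jh_{t-j}(\theta)$ is started from fixed non-negative values. We show below that
\begin{equation}
\Theta_0=\Theta\cap(\theta_0+\mathcal Z),\qquad\mathcal Z=\{\vartheta\in\mathbb R^d:\vartheta'v_t=0\text{ a.s.}\}. \label{eq:idset}
\end{equation}
For instance, fit $p=q=2$ to a GARCH(1,1) process with positive parameters $(\omega_0,\alpha_0,b_0)$. If the bounds defining $\Theta$ are wide enough, $\Theta_0$ is the segment
\begin{equation*}
(\omega,\alpha_1,\alpha_2,b_1,b_2)=(\omega_0(1+u),\ \alpha_0,\ \alpha_0u,\ b_0-u,\ b_0u),\qquad0\le u\le b_0.
\end{equation*}
The information is singular along the whole segment. With equal weights, $\Theta_*$ is the point $u=0$.
\end{example}

\section{Theoretical Results\label{sec:theory}}

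The first theorem uses two assumptions. One is the usual condition for consistency, stated for a set. The other is a one-sided bound on second derivatives in the directions of the zero entries.

\begin{assumption}[Separation]\label{ass1}
For each $\tau>0$ there is an $\varepsilon>0$ such that, with probability tending to one, $L_n(\theta)\le\min_{\Theta_0}L_n-n\varepsilon$ for all $\theta\in\Theta$ with $\dist(\theta,\Theta_0)\ge\tau$.
\end{assumption}

\begin{assumption}[Curvature]\label{ass2}
Let $\theta[j,u]$ be $\theta$ with $\beta_j$ replaced by $u$. There are $\eta>0$ and $H_n=O_p(1)$ with the following property. If $\theta\in\Theta$, $\theta_*\in\Theta_*$, $\|\theta-\theta_*\|<\eta$ and $j\notin S(\theta_*)$, then $\theta[j,u]\in\Theta$ for $u\in[0,\eta]$, and $L_n(\theta[j,u])+nH_nu^2/2$ is convex in $u\in[0,\eta]$.
\end{assumption}

Let $\Gamma$ be the smallest positive difference between two subset sums of the weights, so that $\Gamma\le\min_jw_j$. Without loss of generality, $H_n\ge\Gamma$.

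\begin{theorem}[Oracle property]\label{thm1}
Under Assumptions \ref{ass1} and \ref{ass2} there is a constant $\lambda_U>0$ such that, with probability tending to one, the following hold for all $\lambda\in(0,\lambda_U]$ simultaneously.

(i) If $n\lambda^2>4H_nD_n/\Gamma^2$, then (\ref{eq:oracle}) holds, and every maximizer has the support of a point in $\Theta_*$.

(ii) If $n\lambda^2<D_n/\sum_jw_j$, then no maximizer of $Q_n$ lies in $\Theta^o$.

\noindent In particular, the oracle property holds if $\lambda\to0$ and $D_n=o_p(n\lambda^2)$. It holds for every sequence with $\lambda\to0$ and $\sqrt n\lambda\to\infty$ if and only if $D_n=O_p(1)$.
\end{theorem}

For a Gaussian limit, regularity is needed only in the oracle model. When $\Theta_*=\{\theta_*\}$, let $\delta$ collect $\gamma$ and the $\beta_j$ with $j\in S(\theta_*)$.

\begin{corollary}[Asymptotic distribution]\label{cor1}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $\lambda\to0$ and $D_n=o_p(n\lambda^2)$. Then $\dist(\hat\theta,\Theta_*)\overset p\to0$. Suppose further that $\Theta_*=\{\theta_*\}$, with $\delta_*$ interior to the oracle model, and that at $\theta_*$
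\begin{equation*}
n^{-1/2}\partial L_n/\partial\delta\overset d\to N(0,\Omega_S),\qquad-n^{-1}\partial^2L_n/\partial\delta\partial\delta'\overset p\to\Omega_I>0,
\end{equation*}
while the third derivatives in $\delta$ are $O_p(n)$ uniformly near $\delta_*$. Then
\begin{equation*}
P(S(\hat\theta)=S(\theta_*))\to1\quad\text{and}\quad\sqrt n(\hat\delta-\delta_*)\overset d\to N(0,\Omega_I^{-1}\Omega_S\Omega_I^{-1}).
\end{equation*}
\end{corollary}

\begin{remark}
Nielsen and Rahbek (2023) impose such derivative conditions on all of $\theta$. They imply that, on a small box around $\theta_0$ in $\Theta$, the eigenvalues of $-n^{-1}\partial^2L_n/\partial\theta\partial\theta'$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. A Taylor expansion then gives Assumptions \ref{ass1} and \ref{ass2} and $D_n=O_p(1)$ on the box. Their oracle result is therefore Corollary \ref{cor1} with $\Theta$ replaced by this box.
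\end{remark}

In practice $\lambda$ is often chosen as a minimizer $\hat\lambda$, over a finite and possibly random grid, of
\begin{equation}
\IC(\lambda)=-2L_n(\hat\theta_\lambda)+g_nc(\hat\theta_\lambda).
\end{equation}
For equal weights, the BIC and the Hannan--Quinn criterion correspond to $g_n$ proportional to $\log n$ and $\log\log n$. The next result covers both when $D_n=O_p(1)$.

\begin{corollary}[Choice of $\lambda$]\label{cor2}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $g_n=o(n)$ and $D_n=o_p(g_n)$. Suppose that, with probability tending to one, the grid contains a value to which Theorem \ref{thm1}(i) applies. Then $\hat\theta_{\hat\lambda}$ is an oracle estimator with probability tending to one.
\end{corollary}

It remains to find the order of $D_n$. The following assumption consists of smoothness, moment and short-memory conditions, and it does not restrict the shape of $\Theta_0$ or the rank of any matrix.

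\begin{assumption}[Analytic model]\label{ass3}
(i) $\Theta=\Theta_\gamma\times[0,\beta_U]^{d_\beta}$ is a box with non-empty interior, and $L_n(\theta)-L_n(\theta_0)=\sum_{t=1}^nf_t(\theta)$. The function $K(\theta)=-Ef_t(\theta)$ is non-negative, $\Theta_0=\{K=0\}$ and $\theta_0\in\Theta_*$.

(ii) $f_t(\theta)=\Delta_t(\theta)'a_t(\theta)$ for identically distributed pairs $(\Delta_t,a_t)$ of random vector functions. Here $a_t$ is $d+2$ times continuously differentiable on $\Theta$, and $\Delta_t$ extends holomorphically to a fixed bounded open set $U\subset\mathbb C^d$ containing $\Theta$.

(iii) With $F_t(\zeta,\theta)=\Delta_t(\zeta)'a_t(\theta)$, the quantities
\begin{equation*}
E\|\Delta_t(\zeta)\|^2,\qquad E|\partial_\theta^\nu F_t(\zeta,\theta)|^2,\qquad n^{-1}\Var\sum\nolimits_{t=1}^n\partial_\theta^\nu F_t(\zeta,\theta)
\end{equation*}
are bounded uniformly in $\zeta\in U$, $\theta\in\Theta$, $n\ge1$ and $|\nu|\le d+2$.
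\end{assumption}

The basic case is $\Delta_t=f_t$ and $a_t=1$. The factor $a_t$ allows for models in which only the density, or only the conditional moments, extend to $U$. We call the model \emph{correctly specified} in either of two cases:
\begin{itemize}
\item[(a)] $L_n$ is a sum of conditional log-densities, which are the true ones at $\theta_0$, and $\Delta_t$ is $f_t$ or $\exp(f_t)-1$.
\item[(b)] $L_n$ is a Gaussian quasi-likelihood whose conditional mean $m_t(\theta)$ and variance $h_t(\theta)>0$ are continuous in $\theta$ and are the true ones at $\theta_0$, and $\Delta_t$ is $f_t$ or $(m_t(\theta)-m_t(\theta_0),h_t(\theta)-h_t(\theta_0))'$.
\end{itemize}
Put $V(\theta)=E\|\Delta_t(\theta)\|^2$, and call $\kappa\in[0,1]$ \emph{admissible} if $V\le CK^\kappa$ on $\Theta$. With $0^0=1$, the value $\kappa=0$ is always admissible. This is a margin condition in the sense of Mammen and Tsybakov (1999).

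\begin{theorem}[Analytic models]\label{thm2}
Assumption \ref{ass3} implies Assumptions \ref{ass1} and \ref{ass2}, and the following.

(i) There are $M_n=O_p(1)$ such that, for all $\theta\in\Theta$,
\begin{equation}
|L_n(\theta)-L_n(\theta_0)+nK(\theta)|\le M_n\sqrt{nV(\theta)}. \label{eq:ratio}
\end{equation}

(ii) If $\kappa$ is admissible, then $D_n=O_p(n^{(1-\kappa)/(2-\kappa)})$, and the oracle property holds whenever $\lambda\to0$ and $n^{1/(4-2\kappa)}\lambda\to\infty$.

(iii) In a correctly specified model $\kappa=1$ is admissible. Hence $D_n=O_p(1)$, and the oracle property holds whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$.
\end{theorem}

The rate in (iii) cannot be improved. In the model $x_t=\beta+z_t$ with i.i.d. $N(0,1)$ errors and $\beta_0=0$, $D_n$ has the limit $\max(N(0,1),0)^2/2$, so $\sqrt n\lambda\to\infty$ is necessary by Theorem \ref{thm1}(ii). The slower rates in (ii) are exact as well, model by model.

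\begin{theorem}[Exact threshold]\label{thm3}
Let Assumption \ref{ass3} hold with $\Delta_t=f_t$ and $a_t=1$. Then there is a largest admissible value $\kappa_*$, and it is rational. Suppose that $\kappa_*<1$, and that:

(i) $V\le CK$ on $\Theta^o$;

(ii) the finite-dimensional distributions of $n^{-1/2}\sum_t(f_t-Ef_t)$ on $U$ converge to those of a centered Gaussian process $G$, with $\Var f_t(\theta)\le C\Var G(\theta)$ on $\Theta$.

\noindent Then, for $\lambda\to0$, the oracle property holds if and only if $n^{1/(4-2\kappa_*)}\lambda\to\infty$.
\end{theorem}

Condition (i) holds if $\Theta_*$ is a point at which $K$ has a positive definite Hessian in $\delta$. Condition (ii) is automatic for independent observations.

\section{GARCH-X Models and Further Illustrations\label{sec:appl}}

\subsection{GARCH-X Models}

For Example \ref{ex:garch} a direct argument avoids the moment and short-memory conditions of Assumption \ref{ass3}.

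\begin{assumption}[GARCH-X]\label{ass4}
(i) $\theta_0\in\Theta$, and $(z_t,y_t,h_t)$ is strictly stationary and ergodic. For some filtration, $(y_t,h_t)$ is $\mathcal F_{t-1}$-measurable, while $z_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Moreover, $Ez_t^2=1$, $0<\Var(z_t^2)<\infty$ and $E\|v_t\|^s<\infty$ for some $s\in(0,1)$.

(ii) For some $\epsilon>0$, either $E\|v_t\|^{2+\epsilon}<\infty$, or $b_{0,1}>0$ and $E\|v_t/h_t\|^{2+\epsilon}<\infty$.

(iii) With $\Theta_0$ as in (\ref{eq:idset}), no point of $\Theta_*$ attains any of the bounds $\omega_L$, $\omega_U$, $\beta_U$, $b_U$.
\end{assumption}

Without covariates, $v_t/h_t$ is bounded as soon as $\alpha_{0,1},b_{0,1}>0$, and a moment of some order $s>0$ follows from strict stationarity (Berkes, Horv\'ath and Kokoszka, 2003, Lemma 2.3). In this case no moment condition is placed on $x_t$, and integrated GARCH processes are included. Processes with $b_{0,1}=0$ and infinite fourth moment are not covered.

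\begin{theorem}[GARCH-X]\label{thm4}
Under Assumption \ref{ass4}, Assumptions \ref{ass1} and \ref{ass2} hold and $D_n=O_p(1)$. Hence the oracle property holds whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$. The set $\Theta_*$ is finite, and its points have distinct supports. If $\Theta_*=\{\theta_*\}$, then for such $\lambda$, and for $\hat\lambda$ as in Corollary \ref{cor2}, $P(S(\hat\theta)=S(\theta_*))\to1$ and
\begin{equation*}
\sqrt n(\hat\delta-\delta_*)\overset d\to N\left(0,\Var(z_t^2)J^{-1}\right),\qquad J=E\left[\frac1{h_t^2}\frac{\partial h_t(\theta_*)}{\partial\delta}\frac{\partial h_t(\theta_*)}{\partial\delta'}\right].
\end{equation*}
Here $J$, computed from the stationary version of $h_t(\theta)$, is finite and non-singular.
\end{theorem}

Non-singularity of $J$ is a conclusion. The reason is that $\Theta_0$ is a polytope and its sparsest points are vertices. Uniqueness of $\theta_*$ can be enforced through the weights. With $w_j=1+2^{-j}$ all subset sums differ, so $\Theta_*$ is a single point, and no point of $\Theta_0$ has fewer non-zero entries.

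\subsection{Two Singular Analytic Models}

Consider first least squares estimation of the smooth transition autoregression
\begin{equation*}
x_t=\gamma_1x_{t-1}+\beta x_{t-1}\exp\{-\gamma_2(x_{t-1}-\gamma_3)^2\}+z_t,
\end{equation*}
with $\gamma_2$ positive on the box $\Theta$. Let the data be a stationary Gaussian AR(1) process, so that $\beta_0=0$ and $(\gamma_2,\gamma_3)$ is not identified. The exponential is bounded on a complex neighborhood of $\Theta$, uniformly in $x_{t-1}$, and the maximal correlations of the data decay geometrically. Thus Assumption \ref{ass3} holds with $\Delta_t=f_t$. By Theorem \ref{thm2}(iii), with probability tending to one $\hat\beta=0$ and $\hat\gamma_1$ is the AR(1) estimator.

Next, consider i.i.d. data from a mixture of the laws $N(\gamma_j,1)$, $j=0,...,d_\beta$, with weights proportional to $(1,\beta_1,...,\beta_{d_\beta})$ and possibly superfluous components. With $p_\theta$ the density, take $\Delta_t=p_\theta(x_t)/p_{\theta_0}(x_t)-1$ and $a_t=\int_0^1(1+u\Delta_t)^{-1}du$. Both $\Delta_t$ on $U$ and the derivatives of $a_t$ on $\Theta$ are bounded by $C\exp(C|x_t|)$, so Theorem \ref{thm2}(iii) applies again.

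\subsection{Sharpness}

Every rational threshold exponent in $[1/4,1/2)$ occurs. Let $x_t$ be i.i.d. $N(0,I_2)$, and fit $N(m(\beta),I_2)$ with
\begin{equation*}
m(\beta)=\{1+2K(\beta)\}^{1/2}(\cos\beta^k,\sin\beta^k)',\qquad\beta\in[0,1].
\end{equation*}
Then $f_t(\beta)=x_t'(m(\beta)-m(0))-K(\beta)$. For $K(\beta)=\beta^{2l}$ with integers $l>k\ge1$, $V(\beta)$ is of exact order $\beta^{2k}$, so $\kappa_*=k/l$. For $K(\beta)=\beta^2(1-\beta)^2$ we have $V(1)>0=K(1)$, so $\kappa_*=0$. In both cases $\Theta^o=\{0\}$ and Theorem \ref{thm3} applies. The case $k=1$, $l=2$ is a variant of an example in Watanabe (2010). There the pseudo-true value is unique, and yet the oracle property requires $n^{1/3}\lambda\to\infty$.

Analyticity cannot be replaced by infinite differentiability. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, with support in $[1/2,1]$ and maximum one. Let the observed covariates $y_{t,k}$ be i.i.d. symmetric signs, independent of the i.i.d. $N(0,1)$ errors $z_t$. Consider the correctly specified regression
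\begin{equation*}
x_t=m_t(\beta)+z_t,\qquad m_t(\beta)=\sum\nolimits_{k\ge1}2^{-k^2}\chi(2^k\beta)y_{t,k},\qquad\beta\in[0,1],
\end{equation*}
with $\beta_0=0$. Each derivative of $m_t$ is bounded, $m_t^2$ is non-random, and $E\sup_\beta|\sum_tz_tm_t(\beta)|\le\sqrt n$. Hence Assumptions \ref{ass1} and \ref{ass2} hold, with $\Theta^o=\{0\}$. The variables $Z_{n,k}=n^{-1/2}\sum_tz_ty_{t,k}$ are asymptotically independent $N(0,1)$. For every fixed $l$, with probability tending to one,
\begin{equation*}
D_n\ge\max\nolimits_{k\le l}\max(Z_{n,k},0)^2/2.
\end{equation*}
Therefore $D_n\overset p\to\infty$. By Theorem \ref{thm1}(ii), there is a sequence with $\lambda\to0$ and $\sqrt n\lambda\to\infty$ for which $P(\hat\beta=0)\to0$.

\appendix

\section{Proofs\label{app}}

The proof of Theorem \ref{thm1} does not expand $L_n$ around a true value. A small non-zero entry of $\hat\beta$ forces a steep likelihood in that direction, and this in turn forces $D_n$ to be large. Related lower bounds on non-zero entries appear for least squares in Chen, Xu and Ye (2010).

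\subsection{Proof of Theorem \ref{thm1}:}

Around each $\theta^\dagger\in\Theta_0$, place an open ball with radius at most $\eta$ and at most half of each positive entry of $\beta^\dagger$. Finitely many of the balls cover $\Theta_0$. Choose $\tau>0$ smaller than their radii and such that they cover the $\tau$-neighborhood of $\Theta_0$. Then each $\theta\in\Theta$ with $\dist(\theta,\Theta_0)<\tau$ has a $\theta^\dagger\in\Theta_0$ with
\begin{equation}
\|\theta-\theta^\dagger\|<\eta\quad\text{and}\quad\beta_j>\tau\text{ for all }j\in S(\theta^\dagger). \label{eq:cover}
\end{equation}
Take $\varepsilon$ from Assumption \ref{ass1} for this $\tau$, and work on the event described there. Choose $\lambda_U\le\tau$ with $\lambda_U^2c_*<\varepsilon$.

\emph{Part (i).} Let $\hat\theta$ maximize $Q_n$ and let $\tilde\theta$ be an oracle estimator. As $\pi\le1$ and $\Theta_*\subset\Theta^o$,
\begin{equation}
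L_n(\hat\theta)\ge Q_n(\hat\theta)\ge Q_n(\tilde\theta)\ge L_n(\tilde\theta)-n\lambda^2c_*>\min\nolimits_{\Theta_0}L_n-n\varepsilon. \label{eq:chain}
\end{equation}
So $\hat\theta$ satisfies (\ref{eq:cover}) for some $\theta^\dagger$, and $\pi(\hat\beta_j/\lambda)=1$ for $j\in S=S(\theta^\dagger)$. Rearranging (\ref{eq:chain}),
\begin{equation}
0\le n\lambda^2\Big[c(\theta^\dagger)-c_*+\sum_{j\notin S}w_j\pi(\hat\beta_j/\lambda)\Big]\le L_n(\hat\theta)-L_n(\tilde\theta)\le D_n<\frac{n\Gamma^2\lambda^2}{4H_n}. \label{eq:basic}
\end{equation}
The right-hand side is below $n\lambda^2\Gamma$. Hence $c(\theta^\dagger)=c_*$, that is, $\theta^\dagger\in\Theta_*$, and $\hat\beta_j<\lambda$ for $j\notin S$.

Suppose $u_1=\hat\beta_j>0$ for some $j\notin S$. Put $u_2=\Gamma\lambda/H_n\le\eta$ and $g(u)=L_n(\hat\theta[j,u])$. By (\ref{eq:pen}) the penalty on $u_1$ is at least $n\Gamma\lambda u_1$, so (\ref{eq:basic}) gives $u_1<u_2/4$. Since $Q_n(\hat\theta)\ge Q_n(\hat\theta[j,0])$, also $g(u_1)-g(0)\ge n\Gamma\lambda u_1$. Comparing the slopes of the convex function $g(u)+nH_nu^2/2$ on $[0,u_1]$ and $[u_1,u_2]$,
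\begin{equation*}
\frac{g(u_2)-g(u_1)}{u_2-u_1}\ge\frac{g(u_1)-g(0)}{u_1}-\frac{nH_nu_2}2\ge\frac{n\Gamma\lambda}2.
\end{equation*}
Thus $g(u_2)-g(u_1)\ge n\Gamma^2\lambda^2/(4H_n)>D_n$. This is impossible, because $g(u_2)\le\max_\Theta L_n$, while $g(u_1)\ge L_n(\tilde\theta)$ by (\ref{eq:basic}).

It follows that $S(\hat\theta)=S$, and by (\ref{eq:basic}) that $\hat\theta$ is an oracle estimator. Then $Q_n(\hat\theta)=L_n(\tilde\theta)-n\lambda^2c_*\le Q_n(\tilde\theta)$, so every oracle estimator maximizes $Q_n$.

\emph{Part (ii).} If $\hat\theta\in\Theta^o$, then $\max_{\Theta^o}L_n\ge Q_n(\hat\theta)\ge\max_\Theta L_n-n\lambda^2\sum_jw_j$, which means $D_n\le n\lambda^2\sum_jw_j$.

The sufficiency statements follow from (i). If $D_n$ is not $O_p(1)$, there are increasing $n_k\ge k^2$ with $\inf_kP(D_{n_k}>k)>0$. Define $\lambda$ by $n\lambda^2\sum_jw_j=k$ for $n_k\le n<n_{k+1}$. Then $\lambda\to0$ and $\sqrt n\lambda\to\infty$, but the oracle property fails by (ii). \hfill$\square$

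\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}:}

An oracle estimator has $L_n(\tilde\theta)\ge\min_{\Theta_0}L_n$, so $\dist(\tilde\theta,\Theta_0)\overset p\to0$ by Assumption \ref{ass1}. As $\Theta^o$ is compact and $\Theta^o\cap\Theta_0=\Theta_*$, also $\dist(\tilde\theta,\Theta_*)\overset p\to0$. Under the further conditions of Corollary \ref{cor1}, the score in $\delta$ vanishes at $\tilde\theta$ with probability tending to one, and hence
\begin{equation*}
(\Omega_I+o_p(1))\sqrt n(\tilde\delta-\delta_*)=n^{-1/2}\partial L_n(\theta_*)/\partial\delta.
\end{equation*}
Corollary \ref{cor1} now follows from Theorem \ref{thm1}.

For Corollary \ref{cor2}, write $\check\theta=\hat\theta_{\hat\lambda}$. With probability tending to one, comparison with the grid value covered by Theorem \ref{thm1}(i) gives
\begin{equation*}
g_n(c(\check\theta)-c_*)\le2(L_n(\check\theta)-L_n(\tilde\theta))\le2D_n<g_n\Gamma.
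\end{equation*}
In particular $L_n(\check\theta)\ge L_n(\tilde\theta)-g_nc_*/2$. As $g_n=o(n)$, $\check\theta$ satisfies (\ref{eq:cover}), and so $c(\check\theta)\ge c(\theta^\dagger)\ge c_*$. The display forces equality of these three costs. Hence $\check\theta\in\Theta^o$ and $L_n(\check\theta)\ge L_n(\tilde\theta)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}:}

Let $\mathcal H=\mathcal H(U)$ be the separable Hilbert space of square integrable holomorphic functions on $U$. By Cauchy's estimates, the values and derivatives of $\phi\in\mathcal H$ on a compact subset of $U$ are bounded by multiples of $\|\phi\|_{\mathcal H}$. Put $G_n=n^{-1/2}\sum_t(F_t-EF_t)$. Sobolev's inequality on the box $\Theta$, integrated over $\zeta$, gives for $|\mu|\le2$
\begin{equation*}
\sup_{\theta\in\Theta}\|\partial_\theta^\mu G_n(\cdot,\theta)\|_{\mathcal H}^2\le C\sum_{|\nu|\le d+2}\int_U\int_\Theta|\partial_\theta^\nu G_n(\zeta,\theta)|^2\,d\theta\,d\zeta,
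\end{equation*}
and likewise for $F_t$. In both cases the right-hand side has bounded expectation by Assumption \ref{ass3}(iii).

Since $f_t(\theta)=F_t(\theta,\theta)$, the suprema over $\Theta$ of $|f_t|$ and $|\partial^2f_t/\partial\beta_j^2|$ are integrable. This gives continuity of $K$ and, by Markov's inequality, Assumption \ref{ass2}. Moreover,
\begin{equation*}
L_n(\theta)-L_n(\theta_0)+nK(\theta)=\sqrt n\,G_n(\theta,\theta)=O_p(\sqrt n)
\end{equation*}
uniformly on $\Theta$, which gives Assumption \ref{ass1}.

\emph{Part (i).} Apply Lemma \ref{lem1} below with $v=\sqrt V$ and $W=1$. Almost surely all components of $\Delta_t$ lie in the closed subspace $\mathcal M_v$. Then so do $F_t(\cdot,\theta)$, its mean, and $G_n(\cdot,\theta)$, for all $\theta$. Hence
\begin{equation*}
|G_n(\theta,\theta)|\le C\sqrt{V(\theta)}\,\sup\nolimits_{\bar\theta\in\Theta}\|G_n(\cdot,\bar\theta)\|_{\mathcal H},
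\end{equation*}
which is (\ref{eq:ratio}).

\emph{Part (ii).} As $\theta_0\in\Theta^o$, (\ref{eq:ratio}) yields
\begin{equation*}
D_n\le\sup_{u\ge0}\{CM_n\sqrt n\,u^{\kappa/2}-nu\}\le(CM_n)^{2/(2-\kappa)}n^{(1-\kappa)/(2-\kappa)},
\end{equation*}
and Theorem \ref{thm1} applies.

\emph{Part (iii).} It is enough to find a random variable $W>0$, not depending on $\theta$, with $E[W\|\Delta_t(\theta)\|^2]\le K(\theta)$ on $\Theta$. Indeed, Lemma \ref{lem1} with $v=\sqrt K$ then bounds each component $\Phi$ of $\Delta_t$ by $C\|\Phi\|_{\mathcal H}\sqrt K$, and so $V\le CK$.

In case (a), let $\bar f=\sup_\Theta|f_t|$. Since $E\exp f_t(\theta)\le1$,
\begin{equation*}
K\ge E[\exp(f_t)-1-f_t]\ge E[\exp(-\bar f)f_t^2]/2.
\end{equation*}
Also $|\exp(f_t)-1|\le\exp(\bar f)|f_t|$, so $W=\exp(-3\bar f)/2$ will do. In case (b), put $r_t=h_t(\theta_0)/h_t(\theta)$. Conditioning gives $K=Ek_t$, where
\begin{equation*}
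2k_t(\theta)=(m_t(\theta)-m_t(\theta_0))^2/h_t(\theta)+r_t-1-\log r_t.
\end{equation*}
On each sample path, $(m_t(\theta),h_t(\theta))$ ranges over a compact subset of $\mathbb R\times(0,\infty)$. On this set $k_t$ is at least a positive multiple of the squared distance from $(m_t(\theta_0),h_t(\theta_0))$, and $f_t^2$ is at most a multiple of it. This provides $W$. \hfill$\square$

\begin{lemma}[Uniform domination]\label{lem1}
Let $v:\Theta\to[0,\infty)$ be any function. Let $\mathcal M_v$ be the space of $\phi\in\mathcal H$ such that $|\phi|\le C_\phi v$ on $\Theta$ for some finite $C_\phi$.

(i) $\mathcal M_v$ is closed, and one may take $C_\phi=C\|\phi\|_{\mathcal H}$.

(ii) Let $\Phi$ be a random element of $\mathcal H$ with $E\|\Phi\|_{\mathcal H}^2<\infty$. If $E[W|\Phi(\theta)|^2]\le v(\theta)^2$ on $\Theta$ for some random variable $W>0$, then $\Phi\in\mathcal M_v$ almost surely.
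\end{lemma}

\emph{Proof of Lemma \ref{lem1}:} Fix $\theta\in\Theta$. The ring $\mathcal O$ of holomorphic germs at $\theta$ is a Noetherian local ring (H\"ormander, 1990, Section 6.3); let $\mathfrak m$ be its maximal ideal. By Krull's intersection theorem (Matsumura, 1986, Theorem 8.10), every ideal $I$ of $\mathcal O$ equals $\bigcap_k(I+\mathfrak m^k)$. Whether the germ of $\phi$ lies in $I+\mathfrak m^k$ is a linear condition on its finitely many Taylor coefficients of degree below $k$, and these are continuous on $\mathcal H$. So the $\phi\in\mathcal H$ with germ in $I$ form a closed subspace.

The germs bounded by a multiple of $v$ on some neighborhood of $\theta$ in $\Theta$ form an ideal $I_\theta$. By compactness, $\phi\in\mathcal M_v$ if and only if its germ lies in $I_\theta$ for every $\theta\in\Theta$. Thus $\mathcal M_v$ is closed. The functionals $\phi\mapsto\phi(\theta)/v(\theta)$, for $v(\theta)>0$, are pointwise bounded on the Banach space $\mathcal M_v$, and the uniform boundedness principle completes (i).

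For (ii) we may assume $W\le1$. Let $\psi$ be orthogonal to $\mathcal M_v$, and put $Y=\langle\Phi,\psi\rangle$ and $\phi=E[W\overline Y\Phi]\in\mathcal H$. By the Cauchy--Schwarz inequality, $|\phi(\theta)|\le(E[W|Y|^2])^{1/2}v(\theta)$, so $\phi\in\mathcal M_v$. Hence $0=\langle\phi,\psi\rangle=E[W|Y|^2]$, and $Y=0$ almost surely. Let $\psi$ run through a countable orthonormal basis of $\mathcal M_v^\perp$, and use that $\mathcal M_v$ is closed. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}:}

The functions $K=-Ef_t$ and $V=Ef_t^2$ extend holomorphically to $U$. Therefore
\begin{equation*}
\bar V(u)=\max\{V(\theta):\theta\in\Theta,\ K(\theta)\le u\},\qquad u>0,
\end{equation*}
is a bounded, globally subanalytic function. Such a function either vanishes near zero, or satisfies $\bar V(u)\sim Au^r$ as $u\downarrow0$ with $A\ne0$ and $r$ rational (van den Dries, 1986). Here $A>0$ and $r\ge0$; put $r=\infty$ in the first case. A value $\kappa$ is admissible exactly when $\bar V(u)\le Cu^\kappa$ for $u>0$. Hence $\kappa_*=\min(r,1)$.

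Now let $\kappa_*<1$. Sufficiency is Theorem \ref{thm2}(ii). For necessity, put $u_n=n^{-1/(2-\kappa_*)}$, so that $nu_n\to\infty$. Choose $\theta_n$ with $K(\theta_n)\le u_n$ and $V(\theta_n)=\bar V(u_n)$. With $v=\sqrt V$,
\begin{equation*}
\sqrt n\,v(\theta_n)\sim\sqrt A\,nu_n\quad\text{and}\quad\Var f_t(\theta_n)=V(\theta_n)-K(\theta_n)^2\sim V(\theta_n).
\end{equation*}

Here $G_n$ depends on $\zeta$ only. Let $U_1\supset\Theta$ be open with closure in $U$. As $G_n$ is bounded in probability in $\mathcal H(U)$, it is tight in $\mathcal H(U_1)$ by Montel's theorem, and by condition (ii) it converges there in law to $G$. By Lemma \ref{lem1} on $U_1$, both $G_n$ and $G$ lie in $\mathcal M_v$, on which the functionals $\phi\mapsto\phi(\theta_n)/v(\theta_n)$ have bounded norms. Under a Skorokhod representation, therefore, $(G_n(\theta_n)-G(\theta_n))/v(\theta_n)\to0$. The variables $G(\theta_n)/v(\theta_n)$ are centered Gaussian with variances bounded away from zero. Hence $\liminf_nP(G_n(\theta_n)>Mv(\theta_n))>0$ for every $M$.

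By (\ref{eq:ratio}) and condition (i), $\max_{\Theta^o}L_n-L_n(\theta_0)=O_p(1)$. Thus
\begin{equation*}
D_n\ge\sqrt n\,G_n(\theta_n)-nu_n-O_p(1),
\end{equation*}
and $\liminf_nP(D_n>Mnu_n)>0$ for every $M$. If $\lambda^2/u_n$ is bounded along a subsequence, the oracle property fails by Theorem \ref{thm1}(ii). \hfill$\square$

\subsection{Proof of Theorem \ref{thm4}:}

Let $B(z)=1-\sum_jb_jz^j$ and $1/B(z)=\sum_{k\ge0}\psi_k(b)z^k$. Each $\psi_k$ is a polynomial of degree at most $k$ with non-negative coefficients. Since $b_U<1$, Cauchy's estimates give a $\rho<1$ with $|\partial^\nu\psi_k|\le C\rho^k$ on $\Theta$ for $|\nu|\le2$. The stationary version of the variance is
\begin{equation*}
h_t(\theta)=\sum\nolimits_kT_{k,t}(\theta),\qquad T_{k,t}(\theta)=\psi_k(b)\Big(\omega+\sum\nolimits_i\alpha_ix_{t-k-i}^2+\xi'y_{t-k}\Big).
\end{equation*}
The effect of the initial values on $h_t(\theta)$ and its first two derivatives is almost surely $O(\rho^t)$, uniformly on $\Theta$. The suprema of these functions, and $x_t^2$, have a moment of order $s$ and so grow subexponentially. Also $h_t(\theta)\ge\omega_L$. The effect on $L_n$ and its first two derivatives is therefore almost surely bounded in $n$ and $\theta$. This affects none of the conclusions below, and we use the stationary version.

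\emph{Step 1: The true values.} Applying the lag polynomial $B$ to $h_t(\theta)-h_t$ gives $(\theta-\theta_0)'v_t$. Hence
\begin{equation}
h_t(\theta)/h_t-1=(\theta-\theta_0)'X_t(b),\qquad X_t(b)=\sum\nolimits_k\psi_k(b)v_{t-k}/h_t. \label{eq:lin}
\end{equation}
For the same reason, $\vartheta'X_t(b)=0$ a.s. if and only if $\vartheta\in\mathcal Z$. So $h_t(\theta)=h_t$ a.s. exactly on the set (\ref{eq:idset}), and $L_n$ is constant there.

With $r_t(\theta)=h_t/h_t(\theta)$, the terms of $L_n(\theta)-L_n(\theta_0)$ are
\begin{equation*}
f_t(\theta)=\tfrac12[\log r_t+z_t^2(1-r_t)]\le\tfrac12[\log(h_t/\omega_L)+z_t^2].
\end{equation*}
The bound is integrable, and $Ef_t(\theta)=-E(r_t-1-\log r_t)/2\in[-\infty,0)$ for $\theta\notin\Theta_0$. By monotone convergence, each such $\theta$ has a neighborhood over which the supremum of $f_t$ has negative mean. A finite cover and the ergodic theorem give Assumption \ref{ass1}.

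\emph{Step 2: The sparsest values.} Let $\theta_*\in\Theta_*$, and suppose that some non-zero $\vartheta\in\mathcal Z$ vanishes at all zero entries of $\theta_*$. Follow $\theta_*+u\vartheta$, $u\ge0$, to its last point in $\Theta$. This point lies in $\Theta_0$ and has support contained in $S(\theta_*)$. By minimality of the cost it has the same support, and it lies in $\Theta_*$. It must then attain one of the bounds excluded in Assumption \ref{ass4}(iii). So no such $\vartheta$ exists. In particular, distinct points of $\Theta_*$ have distinct supports, and $\Theta_*$ is finite.

\emph{Step 3: Curvature.} Fix $\theta^\dagger\in\Theta_0$, and take $N$, $\bar r_t$ and $Y_t$ from Lemma \ref{lem2} below. By H\"older's inequality and independence, for $m$ large enough
\begin{equation*}
A_t=(1+z_t^2)(1+\bar r_t)^3(1+Y_t)^2
\end{equation*}
is integrable. On $N$ we have $|\partial^\nu h_t(\theta)|\le Ch_tY_t$ for $|\nu|\le2$, so the second derivatives of $f_t$ are bounded by $CA_t$. Since $\Theta_*$ is finite, Assumption \ref{ass2} follows from this and Assumption \ref{ass4}(iii).

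\emph{Step 4: The likelihood ratio.} For $\theta\in N$ put $\vartheta=\theta-\theta^\dagger$ and $e_t=\vartheta'X_t(b)$. By (\ref{eq:lin}), $2f_t=z_t^2e_t/(1+e_t)-\log(1+e_t)$. Taylor's formula in $e_t$ gives
\begin{equation}
2(L_n(\theta)-L_n(\theta^\dagger))=\vartheta'S_n(b)-n\vartheta'I_n(\theta)\vartheta, \label{eq:quad}
\end{equation}
where $S_n(b)=\sum_t(z_t^2-1)X_t(b)$, $I_n(\theta)=n^{-1}\sum_tR_t(\theta)X_t(b)X_t(b)'$ and
\begin{equation*}
R_t(\theta)=\int_0^1(1-u)\left[\frac{2z_t^2}{(1+ue_t)^3}-\frac1{(1+ue_t)^2}\right]du.
\end{equation*}
The terms of $I_n$ are continuous in $\theta$ and bounded by $CA_t$. By the uniform ergodic theorem, $I_n$ converges uniformly on $N$ to a continuous limit. At $\theta^\dagger$ this limit is $E[X_t(b^\dagger)X_t(b^\dagger)']/2$, which is positive definite on $\mathcal Z^\perp$ by Step 1. After shrinking $N$, there is thus a $\sigma>0$ such that eventually $\vartheta'I_n(\theta)\vartheta\ge\sigma\|\vartheta\|^2$ for all $\theta\in N$ and $\vartheta\in\mathcal Z^\perp$.

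For each $k$, $(z_t^2-1)v_{t-k}/h_t$ is a martingale difference sequence. Hence, for $|\nu|\le1$, Lemma \ref{lem2} gives
\begin{equation}
E\sup_N\|\partial^\nu S_n(b)\|\le C\sum_k\rho_2^k\,E\Big\|\sum_t(z_t^2-1)\frac{v_{t-k}}{h_t}\Big\|\le C\sqrt n. \label{eq:score}
\end{equation}
As $X_t(b)\in\mathcal Z^\perp$, we may replace $\vartheta$ in (\ref{eq:quad}) by its projection on $\mathcal Z^\perp$. So (\ref{eq:quad}) is at most $\sup_N\|S_n\|^2/(4n\sigma)=O_p(1)$. Finitely many such neighborhoods cover $\Theta_0$, and Assumption \ref{ass1} applies outside them. Therefore $D_n=O_p(1)$.

\emph{Step 5: The limit law.} Let $\Theta_*=\{\theta_*\}$ and take $\theta^\dagger=\theta_*$. By (\ref{eq:lin}), $X_t(b_*)=h_t^{-1}\partial h_t(\theta_*)/\partial\theta$. Thus $J$ is finite by Lemma \ref{lem2} and non-singular by Steps 1 and 2. The oracle estimator $\tilde\theta$ is consistent, as in the proof of Corollary \ref{cor1}. By (\ref{eq:quad}), (\ref{eq:score}) and $J>0$, it is then $\sqrt n$-consistent. Let $S_{n,\delta}$ be the entries of $S_n(b_*)$ corresponding to $\delta$. In the oracle model, with $\delta=\delta_*+u/\sqrt n$, (\ref{eq:quad}) equals
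\begin{equation*}
u'n^{-1/2}S_{n,\delta}-u'Ju/2+o_p(1)
\end{equation*}
uniformly for bounded $u$. Hence $\sqrt n(\tilde\delta-\delta_*)=J^{-1}n^{-1/2}S_{n,\delta}+o_p(1)$. The martingale central limit theorem gives $n^{-1/2}S_{n,\delta}\overset d\to N(0,\Var(z_t^2)J)$. Theorem \ref{thm1} and Corollary \ref{cor2} transfer the result to the penalized estimators. \hfill$\square$

\begin{lemma}[Local moment bounds]\label{lem2}
Let Assumption \ref{ass4} hold, and let $\theta^\dagger\in\Theta_0$ and $m\ge1$. There are a compact neighborhood $N$ of $\theta^\dagger$ in $\Theta$ and a $\rho_2\in(0,1)$ such that:

(i) $\bar r_t=\sup_Nr_t(\theta)$ has a finite moment of order $m$.

(ii) $|\partial^\nu\psi_k(b)|\le C\rho_2^k$ on $N$ for $|\nu|\le2$, and $\sum_k\rho_2^k\|v_{t-k}/h_t\|_{L^{2+\epsilon/2}}<\infty$. In particular, $Y_t=\sum_k\rho_2^k\|v_{t-k}\|/h_t$ has a finite moment of order $2+\epsilon/2$.
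\end{lemma}

\emph{Proof of Lemma \ref{lem2}:} As in Berkes, Horv\'ath and Kokoszka (2003) and Francq and Zako\"ian (2004), we bound ratios by small powers, using $\min(1,u)\le u^{s/m}$.

For (i), let $\iota\in(0,1)$. On a small $N$ we have $\theta\ge(1-\iota)\theta^\dagger$ entrywise, so $T_{k,t}(\theta)\ge(1-\iota)^{k+1}T_{k,t}(\theta^\dagger)$. The ratios $T_{k,t}(\theta^\dagger)/h_t$ sum to one, and Jensen's inequality gives
\begin{equation*}
\bar r_t\le\sum_k(1-\iota)^{-k-1}\frac{T_{k,t}(\theta^\dagger)}{h_t}\le\sum_k(1-\iota)^{-k-1}\min(1,C\rho^k\|v_{t-k}\|).
\end{equation*}
The minimum has $L^m$ norm at most $C\rho^{ks/m}$, so it suffices to take $1-\iota>\rho^{s/m}$.

For (ii), take $\rho_2=\rho$ if $E\|v_t\|^{2+\epsilon}<\infty$. Otherwise $b_{0,1}>0$. Let $\rho_\dagger\in(0,1)$ solve $\sum_jb_j^\dagger\rho_\dagger^{-j}=1$, with $\rho_\dagger=0$ if $b^\dagger=0$, and put $\rho_1=\max(\rho_\dagger,b_{0,1})$. We claim that
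\begin{equation}
\rho_1^kh_{t-k}\le Ch_t\quad\text{for all }k\ge0. \label{eq:decay}
\end{equation}
If $\rho_1=b_{0,1}$, this follows from $h_t\ge b_{0,1}h_{t-1}$. If not, put $\bar h_t=\rho_\dagger^{-t}h_t$. As $h_t=\theta^{\dagger\prime}v_t\ge\sum_jb_j^\dagger h_{t-j}$, each $\bar h_t$ is at least a convex combination of its $q$ predecessors. By induction, $\bar h_t\ge\min(\bar h_{t-k},...,\bar h_{t-k+q-1})$. Since $\bar h_{i+1}\ge b_{0,1}\bar h_i$ for all $i$, this minimum is at least $b_{0,1}^q\bar h_{t-k}$, which proves (\ref{eq:decay}).

Thus $\rho_1^kh_{t-k}/h_t\le C\min(1,\rho_1^kh_{t-k})$, which has $L^l$ norm at most $C\rho_1^{ks/l}$ for any $l\ge1$. Write $v_{t-k}/h_t=(v_{t-k}/h_{t-k})(h_{t-k}/h_t)$. For $l$ large, H\"older's inequality gives
\begin{equation*}
\|v_{t-k}/h_t\|_{L^{2+\epsilon/2}}\le C\rho_1^{-k(1-s/l)}.
\end{equation*}
The series in (ii) therefore converges for any $\rho_2\in(\rho_1,\rho_1^{1-s/l})$. Finally, $\sum_jb_j^\dagger\rho_2^{-j}<1$, so $|B(z)|$ is bounded away from zero on $|z|\le1/\rho_2$ for $b$ near $b^\dagger$. Cauchy's estimates give the bound on $\partial^\nu\psi_k$. \hfill$\square$

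\section*{References}

\begin{description}
\item \textsc{Andrews, D.W.K.} (2001): ``Testing when a Parameter is on the Boundary of the Maintained Hypothesis'', \emph{Econometrica}, 69, 683--734.

\item \textsc{Bardet, J.-M., K. Kamila and W. Kengne} (2020): ``Consistent Model Selection Criteria and Goodness-of-Fit Test for Common Time Series Models'', \emph{Electronic Journal of Statistics}, 14, 2009--2052.

\item \textsc{Berkes, I., L. Horv\'ath and P. Kokoszka} (2003): ``GARCH Processes: Structure and Estimation'', \emph{Bernoulli}, 9, 201--227.

\item \textsc{Chen, X., F. Xu and Y. Ye} (2010): ``Lower Bound Theory of Nonzero Entries in Solutions of $\ell_2$-$\ell_p$ Minimization'', \emph{SIAM Journal on Scientific Computing}, 32, 2832--2852.

\item \textsc{Ekvall, K.O., O. H\"ossjer, M. Bottai and J.M.P. Albin} (2026): ``Asymptotics for Likelihood Ratio Tests of Boundary Points with Singular Information and Unidentifiable Nuisance Parameters'', \emph{arXiv:2605.08471}.

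\item \textsc{Fan, J. and R. Li} (2001): ``Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties'', \emph{Journal of the American Statistical Association}, 96, 1348--1360.

\item \textsc{Fan, J. and J. Lv} (2011): ``Nonconcave Penalized Likelihood with NP-Dimensionality'', \emph{IEEE Transactions on Information Theory}, 57, 5467--5484.

\item \textsc{Francq, C. and J.-M. Zako\"ian} (2004): ``Maximum Likelihood Estimation of Pure GARCH and ARMA-GARCH Processes'', \emph{Bernoulli}, 10, 605--637.

\item \textsc{Gassiat, E.} (2002): ``Likelihood Ratio Inequalities with Applications to Various Mixtures'', \emph{Annales de l'Institut Henri Poincar\'e (B)}, 38, 897--906.

\item \textsc{H\"ormander, L.} (1990): \emph{An Introduction to Complex Analysis in Several Variables}, 3rd edition. Amsterdam: North-Holland.

\item \textsc{Jin, F. and L.-F. Lee} (2018): ``Lasso Maximum Likelihood Estimation of Parametric Models with Singular Information Matrices'', \emph{Econometrics}, 6(1), 8.

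\item \textsc{Leeb, H. and B.M. P\"otscher} (2008): ``Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator'', \emph{Journal of Econometrics}, 142, 201--211.

\item \textsc{Liu, X. and Y. Shao} (2003): ``Asymptotics for Likelihood Ratio Tests under Loss of Identifiability'', \emph{Annals of Statistics}, 31, 807--832.

\item \textsc{Mammen, E. and A.B. Tsybakov} (1999): ``Smooth Discrimination Analysis'', \emph{Annals of Statistics}, 27, 1808--1829.

\item \textsc{Matsumura, H.} (1986): \emph{Commutative Ring Theory}. Cambridge University Press.

\item \textsc{Mendes, E.F.} (2026): ``Consistent Order Selection under Non-Identifiability and Dependence'', \emph{arXiv:2609.23220}.

\item \textsc{Nielsen, H.B. and A. Rahbek} (2023): ``Penalized Quasi-likelihood Estimation and Model Selection in Time Series Models with Parameters on the Boundary'', \emph{arXiv:2302.02867}.

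\item \textsc{van den Dries, L.} (1986): ``A Generalization of the Tarski--Seidenberg Theorem, and Some Nondefinability Results'', \emph{Bulletin of the American Mathematical Society}, 15, 189--193.

\item \textsc{Watanabe, S.} (2009): \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

\item ------ (2010): ``Asymptotic Learning Curve and Renormalizable Condition in Statistical Learning Theory'', \emph{Journal of Physics: Conference Series}, 233, 012014.

\item \textsc{Wong, K.Y., Y. Goldberg and J.P. Fine} (2016): ``Oracle Estimation of Parametric Models under Boundary Constraints'', \emph{Biometrics}, 72, 1173--1183.

\item \textsc{Yoshida, J. and N. Yoshida} (2022): ``Quasi-maximum Likelihood Estimation and Penalized Estimation under Non-standard Conditions'', \emph{arXiv:2211.13871}.

\item ------ (2023): ``Penalized Estimation for Non-identifiable Models'', \emph{arXiv:2301.09131}.

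\item \textsc{Zambom, A.Z. and B. Saunders} (2026): ``Consistent Variable Selection for GARCH-X Models'', \emph{arXiv:2604.25894}.

\item \textsc{Zhang, C.-H. and T. Zhang} (2012): ``A General Theory of Concave Regularization for High-Dimensional Sparse Estimation Problems'', \emph{Statistical Science}, 27, 576--593.
\end{description}

\end{document}
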